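# An O(log N) Approximation for Walks in Directed Graphs with N-Local Submodular Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In submodular orienteering we are given a directed graph with arc lengths, and we want an s-t walk of length at most B that maximizes a monotone submodular function f of the visited nodes. Chekuri and Pál gave an $O(\log \mathrm{OPT})$ approximation in quasi-polynomial time, and a logarithmic ratio is now known in polynomial time. We show that the loss can instead be bounded by the number of nodes that interact in the reward. Suppose f is given as a sum of monotone submodular functions, each depending on at most $N\ge 2$ nodes. We give a randomized quasi-polynomial time $O(\log N)$ approximation for arbitrary directed graphs, without time windows. The budget is respected exactly. The ratio is independent of the size of the graph, the number of terms and the optimum value.

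As a consequence we obtain a randomized quasi-polynomial time $O(\log N\log k)$ approximation for the group Steiner problem in general undirected graphs, with k groups of size at most N. This matches the ratio of Garg, Konjevod and Ravi on trees. The same ratio holds for group tours in directed graphs.

## 1 Introduction

Budgeted routing problems ask for a short walk that collects a large reward. Their approximability depends strongly on the reward function. If every node has its own prize, a constant factor is achievable even in directed graphs [21]. If the reward is an arbitrary monotone submodular function, the recursive greedy algorithm of Chekuri and Pál [6] loses a logarithmic factor, and nearly all of this loss is unavoidable.

Many rewards lie between these extremes. A customer may accept delivery at any of a few addresses, or a target may be visible from a few locations. The reward is then a sum of many terms, each involving few nodes. On trees, the rounding of Garg, Konjevod and Ravi [10] loses only the logarithm of the number of nodes in a group. The analysis of recursive greedy does not benefit from this structure. It pays at every level of the recursion, because a node may occur in either half of the walk at every level.

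In this paper we recurse on a fixed hierarchy of node sets. A term on N nodes then pays only $O(\log N)$ times. The difficulty is that a walk may enter a set of the hierarchy too often for its crossings to be guessed. We cut the walk into paths that each cross every set rarely, and we show how to sample such paths and reconnect them at a constant factor in length.

**Orienteering:** An instance of the *submodular orienteering problem* (SOP) consists of a directed graph on a set V of n nodes with non-negative integer arc lengths, nodes s and t, a budget B, and a monotone submodular function $f:2^V\to\mathbb Z_{\ge0}$. An s-t walk is *feasible* if its length is at most B. Its reward is the value of f on its node set, and OPT is the largest reward of a feasible walk.

**Local rewards:** The reward is *N-local* if it is given as $f=f_1+\dots+f_k$, where each $f_i$ is monotone submodular and satisfies $f_i(S)=f_i(S\cap U_i)$ for a set $U_i$ of at most N nodes. We are given the sets $U_i$ and a value oracle for each $f_i$, with non-negative integer values of polynomial bit length. The sets $U_i$ may overlap and may be spread arbitrarily over the graph. We assume $N\ge2$. Every monotone submodular reward is n-local.

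**Results:** Our main result (Theorem 3.7) is a randomized $O(\log N)$ approximation for SOP in directed graphs with N-local rewards. Its expected running time is $2^{\log^{O(1)}n}$ times a polynomial in the input size. Running recursive greedy alongside it gives the ratio $O(\log\min\{N,\mathrm{OPT}\})$ in quasi-polynomial time, in place of the $O(\log \mathrm{OPT})$ of [6, Theorem 3.5].

To our knowledge, the best previous ratio in terms of N and n, even in quasi-polynomial time, was $O(\min\{N,\ \log n/\log\log n\})$. The first bound comes from additive orienteering [21] with prizes $f(\{v\})$, and the second from [6, Section 3.3]. Our ratio is asymptotically smaller whenever N is unbounded and $N=n^{o(1/\log\log n)}$. For example, at $N=\log n$ the ratio drops from $O(\log n/\log\log n)$ to $O(\log\log n)$. The exponent of $\log N$ cannot be lowered unless NP has randomized quasi-polynomial time algorithms.

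Chekuri and Pál asked whether the group Steiner problem has an $O(\log N\log k)$ approximation in general graphs, as it does on trees. We obtain this ratio in randomized quasi-polynomial time.

Our algorithm does not handle time windows, and the exponent of its running time is much larger than that of recursive greedy.

**Related Work:** In polynomial time, Rohwedder and Zenklusen [18] gave an $O(n^\epsilon)$ approximation for SOP, and Rohwedder [17] gave a subpolynomial one. Belgi and Nutov [3] then obtained a ratio logarithmic in the number of nodes of an optimal walk, also with time windows. Building on work of Hajiaghayi and Yun, they approximate the group Steiner problem within $O(\log\min\{n,k\}\log k)$, and they note that this does not imply $O(\log N\log k)$. Tree embeddings give $O(\log n\log N\log k)$ [10, 8]. In quasi-polynomial time, $O(\log^2k/\log\log k)$ is known [12, 11].

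We use several earlier ideas:

- The removal of the budget in Section 2 is the slack argument of [17, 3], which uses the notion of excess from [5].
- Guessing the crossings of a hierarchical decomposition goes back to Arora [1]. Rounding a linear program top-down over a tree of guesses appears in [10, 12, 2].
- Turning sampled solutions into linear upper bounds on f, and using them as cutting planes, is the method of [18]. It rests in turn on the marginal value argument of [6].
- We resolve conflicts between samples by a contention resolution scheme in the sense of [7]. We count the charges by the light-edge argument of [19].

## 2 Preliminaries

We assume that $n\ge2$, that a feasible walk exists, and that $f_i(\emptyset)=0$ for every i. Logarithms are binary. Write $g(S\mid X)=g(S\cup X)-g(X)$.

**Fact 2.1** *If g is monotone submodular, then $g(S\mid X)$ is non-increasing in X and subadditive in S. Moreover, $g(S\mid X)\le g(Y\mid X)+g(S\mid X\cup Y)$ for every Y.*

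In a directed metric, a *path* is a sequence of distinct nodes and a *cycle* is a cyclic sequence of distinct nodes. We use the following decomposition of Bernstein, Nanongkai and Wulff-Nilsen.

**Theorem 2.2 ([4])** *Given an n-node directed graph with non-negative integer lengths c and a positive integer $\Delta$, one can delete a random set of arcs in polynomial time so that the following hold. Any two nodes in a strongly connected component of the remaining graph are within distance $\Delta$ of each other, in both directions, in the original graph. Each arc e is deleted with probability $O(c(e)\log^2n/\Delta+n^{-10})$.*

**Circulations:** A *circulation* $\Xi$ assigns non-negative rational amounts to the arcs of a directed metric c, with inflow equal to outflow at every node. Its length is $c(\Xi)$. Fix a node o. A set C is *reached* if at least one unit enters every set that contains C but not o. A node v is *anchored* if $\{v\}$ is reached.

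**Lemma 2.3** *Given a set S in a directed metric, one can find in polynomial time a cycle on S whose length is $O(c(\Xi))$ for every circulation $\Xi$ that anchors all of S.*

Proof. Since $\Xi$ is balanced, at least one unit crosses, in each direction, every cut that separates two nodes of S. Scale $\Xi$ to an Eulerian multigraph. By a theorem of Frank [9] and Jackson [15], the arcs at any node of such a graph can be paired and shortcut without lowering the arc connectivity between any two other nodes. (Nagarajan and Ravi [16] used this theorem for directed orienteering.) Do this at all nodes outside S and scale back. The result is a feasible solution of the Held–Karp relaxation on S, of length at most $c(\Xi)$. The algorithm of Svensson, Tarnawski and Végh [20] finds a tour within a constant factor of that relaxation. □

**Removing the Budget:** The next lemma lets us optimize reward per unit length.

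**Lemma 2.4** *In polynomial time one can list $O(n)$ pairs $(V',c)$, where $V'\subseteq V$ and c is a directed metric on $V'$ with distances in $\{1,\dots,n\}$ between distinct nodes, such that:*

*(i) For every pair, a cycle of length $\Lambda$ on a set $S\subseteq V'$ yields in polynomial time a feasible walk of reward at least $f(S)/(1+\Lambda/n)$.*

*(ii) For some pair there is a cycle $P^*$ with $c(P^*)\le3n$ and $f(P^*)\ge\mathrm{OPT}/2$.*

Proof. Let d be the shortest path distance. The *slack* of v is $B-d(s,v)-d(v,t)$. For each non-negative slack value $\delta$, let $V'$ consist of the nodes of slack at least $\delta$. For distinct $u,v\in V'$ put
$$e(u,v)=d(s,u)+d(u,v)-d(s,v),\qquad c(u,v)=\min\{n,\max\{1,\lceil n\,e(u,v)/\delta\rceil\}\}.$$
Here $0/0=0$, and a positive number divided by 0 is infinite. The function e is non-negative and satisfies the triangle inequality, so c does too. Also list the pairs obtained by reversing all arcs and exchanging s and t. This leaves the slacks unchanged.

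For (i), cut the cycle into at most $1+\Lambda/n$ paths of c-length less than n. Such a path $v_1,\dots,v_j$ has e-length at most $\delta$. Hence the walk $s,v_1,\dots,v_j,t$ has length at most $\delta+d(s,v_j)+d(v_j,t)\le B$. By subadditivity, the best of these walks has the stated reward.

For (ii), split an optimal walk at a node w of minimum slack $\delta$. By symmetry we may assume that the part from s to w has reward at least $\mathrm{OPT}/2$. Its e-length is at most $B-d(w,t)-d(s,w)=\delta$. After shortcutting repeated nodes, its c-length is at most 2n. Closing it costs at most n. □

## 3 The Algorithm

We run the algorithm on each pair $(V',c)$ and analyze the pair in Lemma 2.4(ii). From now on all lengths refer to c. In outline, the steps are as follows.

- Build a random binary hierarchy on $V'$. With probability at least 1/2, the nodes of $P^*$ can be partitioned into paths of total length $O(n)$, each of which enters every set of the hierarchy only polylogarithmically often.
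- Build a tree of guesses that follows a few paths jointly down the hierarchy. When too many paths appear, it follows them separately.
- Round a fractional solution on this tree. Where paths are followed separately, the sets that they are likely to visit get connected by a fractional flow. In each set just below these, the contribution of at most one path is kept.
- If the rounding fails, derive a cutting plane and try again.

### 3.1 Cutting the Optimum into Thin Paths

A *hierarchy* is an ordered binary tree whose leaves are the nodes of $V'$. We identify a tree node with the set of its leaves and call it a *cluster*. Let $D(C)=\max_{u,v\in C}c(u,v)$. An arc from the right child of C to the left child of C is a *back arc at C* and has *weight* $D(C)$. All other arcs have weight 0. Let $\omega(W)$ be the total weight of a cycle W.

**Lemma 3.1** *There are integers $H=O(\log^2n)$ and $\gamma=O(\log^3n)$, both positive, for which one can sample in polynomial time a hierarchy of height at most H that satisfies $\omega(P^*)\le\gamma n$ with probability at least 1/2.*

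Proof. Start with the single part $V'$ and perform stages $j=\lceil\log n\rceil-1,\dots,0$. In stage j, apply Theorem 2.2 with $\Delta=2^j$ to the graph of all arcs inside current parts, padded to n nodes. Replace each part by its strongly connected components in topological order. Finally, split the parts into single nodes. Implement each split by a balanced binary tree.

A back arc whose ends are first separated in stage j was deleted in that stage, and its weight is at most $2^{j+1}$. An arc whose ends are separated only in the final split has weight at most 1. So the expected weight of an arc e is $O(c(e)\log^3n)$, and Markov's inequality completes the proof. □

Assume from now on that $\omega(P^*)\le\gamma n$, and put
$$r=\lceil2(H+2)\gamma\log n\rceil,\qquad Q=2rH(r+1),\qquad q=1+HQ.$$
The *top* of a path or cycle is the smallest cluster containing it. A *pass* of a path through C is a maximal subpath inside C.

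**Lemma 3.2** *The nodes of $P^*$ can be partitioned into paths, with a distinguished path $W_0$, as follows. Say that $W_0$ is born above the root, and that any other path W is born at its top $T(W)$.*

*(a) Every path has at most q passes through every cluster.*

*(b) The total length is at most 4n, and $H\sum_{W\ne W_0}D(T(W))\le n$.*

*(c) For $W\ne W_0$, the cluster $T(W)$ is not a leaf, and it is visited by a path born strictly above it.*

Proof. We maintain a family of disjoint cycles, initially $\{P^*\}$. Suppose a cycle W has at least Q back arcs at some cluster A. Remove $2rH$ of these arcs so that each of the resulting $2rH$ segments contains at least r of the others.

Every segment starts and ends in A, and its top is A or an ancestor of A. It also contains a back arc at its top. This is clear if the top is A. Otherwise the segment leaves one child of its top for the other and returns.

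There are at most H possible tops, so some 2r segments have the same top T. Join the r of them with fewest nodes into a new cycle $W'$. Shortcut W over these segments, and let the result $W''$ take the place of W. Then $|W'|\le|W|/2$, the top of $W'$ is T, and $W''$ has the same top as W.

Let w be the total weight inside the r chosen segments. Then $w\ge r^2D(A)$ and $w\ge rD(T)$. We created at most 2r arcs, all inside A, so their total length and their total weight are each at most $2w/r$. The potential $\sum_W\omega(W)\log|W|$ therefore falls by at least $w-(2w/r)\log n\ge w/2$.

Repeat this step while possible. It stops because the number of cycles grows. The values w sum to at most $2\gamma n\log n$. Each step adds at most $2w/r$ to the length and creates one new cycle, with $H\cdot D(T)\le Hw/r$. Let $W_0$ be the cycle that finally takes the place of $P^*$, and open each cycle into a path. The choice of r gives (b).

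Between two consecutive passes through C, a path uses a back arc at a strict ancestor of C. This gives (a).

For (c), note first that each new cycle contains a back arc, so its top is not a leaf. Next, a cluster that separates two nodes of W also separates two nodes of $W'$ or two nodes of $W''$. Otherwise it would contain one of these cycles and miss the other. But it would then contain A, which both cycles visit. Hence every cluster that separates two nodes of $P^*$ separates two nodes of some final path, and that path is born strictly above the cluster. If $T(W)$ instead contains all of $P^*$, use $W_0$. □

For each $W\neq W_0$, fix a path as in (c) and call it the *parent* of W. A path is *born inside* C if it is born at C or at a descendant of C. Its *sponsor at C* is then its first ancestor that is not born inside C. The sponsor visits C.

### 3.2 The Tree of Guesses

A *profile* at C is a list of at most q ordered pairs of nodes of C. It is meant to record the first and last nodes of the passes of one path.

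A *refinement* of a profile replaces each pair $(a,b)$ by a sequence $(a_1,b_1),\dots,(a_j,b_j)$ with $a_1=a$ and $b_j=b$. Each new pair must lie within one child of C, and each child may receive at most q pairs in total. A refinement thus gives a possibly empty profile at each child. Its *arcs* are the arcs $(b_i,a_{i+1})$, and its cost is their total length. To *start a path at C* means to create a profile consisting of one pair in C, at cost $H\cdot D(C)$.

The tree of guesses alternates between *states*, each located at a cluster, and *moves*. States at leaf clusters are *terminal* and have no moves. There are two kinds of state.

A **joint state** at C holds one *old* profile and a list of *young* profiles, not all empty. It has two kinds of move.

- *Extension.* Start at most q paths at C, append their profiles as young profiles, and refine all profiles. The cost is that of the starts and the refinements. For each child cluster that receives a pair, the move has one child: the joint state holding the resulting profiles.
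- *Release.* The cost is $q\,D(C)$. The children are one solo state at C for each non-empty profile, and n *seeds* at each non-leaf cluster $C'\subseteq C$.

A **solo state** either holds one non-empty profile or is a seed. In the first case, a move refines the profile. A seed may either do nothing, with no cost and no children, or start a path and refine its profile. The cost is again that of the start and the refinement. For each child cluster that receives a non-empty profile $\pi$, the move has two children. One is the solo state holding $\pi$. The other is its *twin*, the joint state with old profile $\pi$ and no young profiles.

The root is a joint state at $V'$ whose only profile is an old profile with one pair $(o,o')$. We try all such pairs. Different occurrences of a state are different nodes of the tree.

A joint state has at most $1+qH$ profiles, and hence $n^{O(q^2H)}$ moves. A root-leaf path contains at most $2H+1$ states. This gives the following bound.

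**Proposition 3.3** *The size of the tree and the total cost of its moves are both at most some $M=2^{\log^{O(1)}n}$.*

Let $\mathcal P$ be the polytope of non-negative vectors x, indexed by states and moves, that satisfy the following constraints:

- $x_{\rm root}=1$.
- $x_\sigma=\sum_mx_m$ for each non-terminal state $\sigma$, where m ranges over its moves.
- $x_\tau=x_m$ for each child $\tau$ of a move m.

Given $x\in\mathcal P$, let $p_m=x_m/x_\sigma$ for each move m of $\sigma$. If $x_\sigma=0$, let p be uniform on the moves of $\sigma$.

A solo state and its twin are alternative continuations, and x determines which one we use. Consider a release at C. A solo state *belongs* to this release if it is the nearest release above the state. The *mass* of such a state is the product of the values $p_m$ over the moves strictly between the two. Let $\mu(C')$ be the total mass of the solo states at $C'$, other than seeds, that belong to the release.

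For this release, declare C *heavy*. Declare a child $C'$ of a heavy cluster *heavy* if $\mu(C')>1/4$, and a *frontier* cluster otherwise. The heavy leaves and the frontier clusters partition C. We call them the *blocks* of the release.

The root is *live*, and so are all moves of live states and all children of live extensions. Among the children of any other live move, a solo state is live if its cluster is heavy, and a twin is live if its cluster is a frontier cluster. For a vector y define
$$\mathrm{cost}_x(y)=\sum_{m\text{ live}}\mathrm{cost}(m)\,y_m .$$

**Lemma 3.4** *For some root pair there is a 0/1 vector $x^*\in\mathcal P$ such that the following holds for every $x\in\mathcal P$. Each node of $P^*$ is the node of a live terminal state used by $x^*$, and $\mathrm{cost}_x(x^*)\le6n$.*

Proof. Each joint state used by $x^*$ will hold the true profiles at its cluster C of a set $\mathcal A$ of paths born strictly above C. At the root, $\mathcal A=\{W_0\}$. Let $\mathcal F(\mathcal A,C)$ be the set of paths born inside C whose sponsor at C lies in $\mathcal A$.

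If at most q members of $\mathcal F(\mathcal A,C)$ are born at C, use the extension that starts them and makes the true refinements. Otherwise use the release. In that case, assign each member of $\mathcal F(\mathcal A,C)$ to its own seed at its birth cluster, and let the other seeds do nothing. Solo states make the true refinement of their path W, and twins take $\mathcal A=\{W\}$. Lemma 3.2(a) makes these choices legal. They do not depend on x.

We claim two things for each live joint state used by $x^*$. First, the live used terminals below it include every node of C that lies on a path of $\mathcal A\cup\mathcal F(\mathcal A,C)$. Second, the live used moves below it cost at most the length of the arcs of these paths inside C, plus $2H\cdot D(T(W))$ for each $W\in\mathcal F(\mathcal A,C)$. We use induction, the terminal case being trivial.

For an extension, let $\mathcal A'$ be $\mathcal A$ together with the started paths. The remaining members of $\mathcal F(\mathcal A,C)$ are partitioned by the sets $\mathcal F(\mathcal A',C')$ for the two children $C'$. Such a set is empty if no path of $\mathcal A'$ visits $C'$. The move pays once for each start and once for each arc between the children. The claim follows.

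For a release, let $\mathcal A'$ be $\mathcal A$ together with the members of $\mathcal F(\mathcal A,C)$ born at heavy clusters. Live solo states follow each $W\in\mathcal A'$ down to the heavy leaves it visits, and to one live twin in each frontier cluster F it visits. They pay at most once for each start and each arc. The remaining members of $\mathcal F(\mathcal A,C)$ are partitioned by the sets $\mathcal F(\{W\},F)$, so induction applies to the twins. Finally, charge the cost $qD(C)$ of the release to the more than q members born at C.

The claim at the root and Lemma 3.2(b) prove the lemma. □

### 3.3 Rounding

Fix $x\in\mathcal P$. The following procedure takes a live state and returns a subset of its cluster. All calls and coins use independent randomness.

**Algorithm:** Sample($\sigma$)

1. If $\sigma$ is terminal at $\{v\}$, return $\{v\}$.
2. Choose a move m of $\sigma$ with probability $p_m$.
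3. If m is not a release, return the union of Sample($\tau$) over its live children $\tau$.
4. Otherwise, let L be the set of heavy leaves of m.
   - (a) Call Sample($\tau$) four times for each live child $\tau$. These calls are the *runs*. Let $Z_j$ be the output of run j.
   - (b) Make each run *active* with probability 1/2.
   - (c) For each run j and frontier cluster F, let $K_{jF}$ be the event that j is active, no other active run enters F, and a coin of bias $1/(2\theta_{jF})$ succeeds.
   - (d) Return the union of L and the sets $Z_j\cap F$ for which $K_{jF}$ holds.

Here a run *enters* F if its solo states belonging to m lead it to a twin at F. The number $\theta_{jF}$ is the probability that no active run other than j enters F. It is a product over the other runs and can be computed from p.

The expected number of runs entering F is $4\mu(F)\le1$. So $\theta_{jF}\ge1/2$, and the coin is well defined. It follows that *$K_{jF}$ has probability exactly 1/4 and is independent of everything inside run j.* The procedure makes at most $4^HM$ calls.

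**Lemma 3.5** *Let S be the output of Sample at the root, and let $\Lambda$ be the length of the cycle that Lemma 2.3 finds on S. Then $\mathbb E\Lambda\le\beta(n+\mathrm{cost}_x(x))$ for an absolute constant $\beta\ge1$.*

Proof. We construct a circulation that anchors S to the node o of the root pair.

Call a joint call *retained* if it is one of the following:

- the root call;
- a child of an extension chosen in a retained call;
- the call by which run j of a release chosen in a retained call enters F, provided $K_{jF}$ holds.

The set S consists of the nodes of retained terminal calls and the heavy leaves of retained releases. The four runs cancel the probability 1/4, so a live joint state $\sigma$ has $x_\sigma$ retained calls in expectation. Whether a call is retained is independent of what happens inside it.

*The circulation.* The *trace* of a profile follows it through the sampled refinements, including the passage from a solo state to a twin, and stops at leaves and releases. The trace consists of the arcs of these refinements, together with *gaps*, which are the pairs left over at releases. Filling each gap $(a,b)$ with an a-b walk produces a walk for each pair of the original profile. These walks contain the endpoints of all pairs met along the trace.

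The *skeleton* of a run, or of the root call, is its trace with every gap filled by a direct arc. Form $\Xi$ from the following.

1. The root skeleton and the arc $(o',o)$.
2. For each retained release and each live child $\tau$, the four sampled skeletons and eight times the expected skeleton of a run of $\tau$. If $\tau$ is a seed or holds the old profile, close each of these walks, sampled or fractional, by the arc from its end to its start.
3. For each young profile started with a pair $(a,b)$ in a retained call, twelve copies of the arcs of its trace and twelve copies of the arc $(b,a)$.

The gaps in item 3 are exactly the pairs of young profiles at retained releases, and item 2 sends twelve units across each of them. Thus $\Xi$ is a circulation.

The arcs of a live move m, and the closing arcs of the paths it starts, have expected multiplicity at most $12x_m$. At a release m at C, only the old profile causes direct arcs and closing arcs. It has at most q pairs, so these arcs have expected length at most $24x_m\,qD(C)$. Hence $\mathbb E\,c(\Xi)\le n+24\,\mathrm{cost}_x(x)$.

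*Anchoring.* If a cluster C is reached, then any node $v\in C$ can be anchored at extra length $2D(C)$. Indeed, $\Xi$ supports a unit flow from o to C. If this flow delivers $\eta_u$ at $u\in C$, add $\eta_u$ to both $(u,v)$ and $(v,u)$. Also, if $\Xi$ contains a full unit of a walk whose first node is anchored, then all nodes of the walk are anchored.

We work downwards and maintain that, in every retained call, all endpoints of all pairs are anchored. For the old profile descending from the root, this follows from item 1.

Suppose a retained extension starts a young path at C. The cluster C is reached, since it contains an anchored endpoint. Anchor the first node of the new path. Its trace, with gaps filled by sampled skeletons, is a walk in $\Xi$. So all endpoints along this trace are anchored.

Now consider a retained release at C. We process its heavy clusters from the top and show that each is reached. This holds for C. Once a heavy cluster $C'$ is known to be reached, do the following.

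- Anchor the first node of each sampled path started by a seed at $C'$.
- Let $\nu(C')$ be the sum, over the seeds at $C'$, of the probability of starting a path. If $\nu(C')\ge1/(8H)$, anchor one node $v\in C'$. Then join v in both directions to the first node of each fractional walk of these seeds, with the multiplicity of that walk.

The second step adds length at most $2D(C')+16\nu(C')D(C')\le32H\nu(C')D(C')$.

Let $C''\subsetneq C$ be heavy, and suppose its ancestors have been processed. Seeds at strict ancestors $C'$ with $\nu(C')<1/(8H)$ contribute at most 1/8 to $\mu(C'')$, which exceeds 1/4. Because of the factor eight, the other fractional skeletons give at least one unit of walks that start at anchored nodes and visit $C''$. A set containing $C''$ but not o either contains an anchored node or is entered by all these walks. So $C''$ is reached.

In particular, all heavy leaves are anchored. Every walk of a sampled skeleton now starts at an anchored node, which maintains the invariant for the old profiles below the release. Hence all of S is anchored.

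Since starting a path at $C'$ costs $H\cdot D(C')$, the expected length added for anchoring is $O(\mathrm{cost}_x(x))$. Lemma 2.3 completes the proof. □

### 3.4 Bounding the Reward

The next lemma is the only place where locality is used. Put $\alpha=1+5\log N$.

**Lemma 3.6** *Given $x\in\mathcal P$, one can sample a non-negative integer vector z, indexed by states and moves and with entries at most $f(V')$, such that $z\cdot x^*\ge f(P^*)$ always holds and*
$$\mathbb E[z\cdot x]\le\alpha\,\mathbb E f(S),$$
*where S is the output of Sample at the root. The time is polynomial in $4^HM$, the input size and the encoding length of x.*

Proof. We treat one term $g=f_i$ and add up the resulting vectors.

At each non-leaf cluster, call the child with fewer nodes of $U_i$ *minor* and the other *major*, breaking ties arbitrarily. Order $V'$ by $\prec$ so that minor children come first. For $v\in C$, let $\lambda_C(v)$ count the minor clusters $C'$ with $v\in C'\subsetneq C$. If $v\in U_i$, then $\lambda_C(v)\le\log N$.

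The following procedure sets the entries of z. We call it at the root with $X=\emptyset$. Entries that it does not set are zero.

**Algorithm:** Charge($\sigma,X$)

1. If $\sigma$ is terminal at $\{v\}$, set $z_\sigma=g(\{v\}\mid X)$.
2. For each move m of $\sigma$ that is not a release:
   - (a) Let $\tau_1$ and $\tau_2$ be its live children at the minor and major cluster. Either may be absent, and calls on absent states are skipped.
   - (b) Draw $Y=$ Sample($\tau_1$), with $Y=\emptyset$ if $\tau_1$ is absent. Set $z_m=g(Y\mid X)$.
   - (c) Call Charge($\tau_1,X$) and Charge($\tau_2,X\cup Y$).
3. If $\sigma$ has a release m:
   - (a) Draw runs $Z_j$ as in Sample. Let $F^*$ be the last block in the order $\prec$, and put $Y=L\cup\bigcup_j(Z_j\setminus F^*)$.
   - (b) Set $z_m=g(Y\mid X)$, and call Charge($\tau,X\cup Y$) for every live child $\tau$.

Let R be the set of nodes of the live terminals that $x^*$ uses below a live used state $\sigma$. By Fact 2.1 and induction, the entries that Charge($\sigma,X$) sets on the states and moves used by $x^*$ sum to at least $g(R\mid X)$. Lemma 3.4 then gives $z\cdot x^*\ge g(P^*)$.

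For the expectation, let $\mathrm{gain}(v,S,X)$ equal $g(\{v\}\mid X\cup S_{\prec v})$ if $v\in S$, and 0 otherwise. Here $S_{\prec v}$ is the part of S that precedes v. The gains sum to $g(S\mid X)$ and vanish outside $U_i$. For a live state $\sigma$ at C and $v\in C$, define
$$a_\sigma(v)=\begin{cases}1+5\lambda_C(v)&\text{if $\sigma$ is joint,}\\ 1+\lambda_C(v)+4\lambda_F(v)&\text{if $\sigma$ is solo and $v$ lies in block $F$ of its release.}\end{cases}$$
Let $\mathrm{Val}(\sigma,X)$ be the expected sum of the entries set by Charge($\sigma,X$), where each entry is multiplied by the product of the values $p_m$ from $\sigma$ down to that entry. We prove by induction that, for every X,
$$\mathrm{Val}(\sigma,X)\le\sum_{v\in C}a_\sigma(v)\,\mathbb E\,\mathrm{gain}(v,\mathrm{Sample}(\sigma),X).\tag{1}$$
At the root, the left side is $\mathbb E[z\cdot x]$ and the right side is at most $\alpha\,\mathbb Eg(S)$. So (1) proves the lemma.

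For a terminal state, (1) is an equality. Otherwise it suffices to prove (1) conditioned on each move m. Let S now denote the output of Sample($\sigma$) given m, and put $G_v=\mathbb E\,\mathrm{gain}(v,S,X)$.

*The move is not a release.* Let $C_1$ and $C_2$ be the minor and major child of C. The set Y is distributed as $S\cap C_1$, which is independent of $S\cap C_2$. Therefore $\mathbb Ez_m=\sum_{v\in C_1}G_v$. By induction, the call on $\tau_j$ contributes at most $\sum_{v\in C_j}a_{\tau_j}(v)G_v$. We have $a_\sigma\ge a_{\tau_1}+1$ on $C_1$ and $a_\sigma=a_{\tau_2}$ on $C_2$, so (1) follows.

*The move is a release.* Let $\tilde Z_j$ be $Z_j$ if run j is active, and empty otherwise. Condition on an event $K_{jF}$. The runs remain independent, and $Z_j$ keeps its distribution. For $j'\ne j$, the condition imposed on run $j'$ has probability at least 1/2. Hence, for every non-empty set Z,
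$$\Pr[\tilde Z_{j'}=Z\mid K_{jF}]\le\frac{\tfrac12\Pr[Z_{j'}=Z]}{1/2}=\Pr[Z_{j'}=Z].$$
This has the following consequence.

(∗) *Given $K_{jF}$, the sets $\tilde Z_{j'}$ with $j'\ne j$ can be coupled to be subsets of independent unconditioned copies of the $Z_{j'}$, independently of $Z_j$.*

Let v lie in a frontier cluster F. The event $v\in S$ is the disjoint union over j of the events that $v\in Z_j$ and $K_{jF}$ holds. On such an event $S\cap F=Z_j\cap F$, and every block before F differs from $F^*$. Therefore
$$S_{\prec v}\subseteq L\cup(Z_j)_{\prec v}\cup\bigcup_{j'\ne j}(\tilde Z_{j'}\setminus F^*).$$
Let $Z_j'$ be a copy of $Z_j$ that is independent of Y. By (∗) and Fact 2.1,
$$G_v\ge\frac14\sum_j\mathbb E\,\mathrm{gain}(v,Z_j',X\cup Y).\tag{2}$$

For v in block F, put $b(v)=1+\lambda_C(v)+4\lambda_F(v)$. Every live child $\tau$ satisfies $a_\tau\le b$ and has four runs. Nodes of L have no gain relative to $X\cup Y$. So by induction and (2), the recursive calls contribute at most
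$$\sum_{v\in C\setminus L}b(v)G_v.\tag{3}$$

It remains to bound $\mathbb Ez_m$. Use a superscript minus for the removal of $F^*$ from a set, and put $X'=X\cup L^-$. Add the sets $Z_j\cap F$ with $F\ne F^*$ for which $K_{jF}$ holds, in order of j and, for each j, in order of F. By Fact 2.1,
$$g(S^-\mid X')\ge\sum_j\sum_{F\ne F^*}\mathbf 1[K_{jF}]\ g\Big(Z_j\cap F\ \Big|\ X'\cup(Z_j)_{\prec F}\cup\bigcup_{j'<j}\tilde Z_{j'}^-\Big),$$
where F ranges over frontier clusters and $(Z_j)_{\prec F}$ is the part of $Z_j$ before F.

Take expectations. By (∗), we may replace each indicator by 1/4 and each $\tilde Z_{j'}$ by $Z_{j'}$ without increasing the right side. The sum then telescopes to $\frac14\mathbb E\,g(Y^-\mid X')$. Accounting also for $g(L^-\mid X)$, we get
$$\mathbb E\,g(Y^-\mid X)\le4\,\mathbb E\,g(S^-\mid X)=4\sum_{v\in C\setminus F^*}G_v.\tag{4}$$

If $F^*$ is a frontier cluster, then $Y=Y^-$. If $F^*$ is a heavy leaf $\{v^*\}$, then $\mathbb Ez_m$ has the additional term $\mathbb E\,g(\{v^*\}\mid X\cup Y^-)$. This term is at most $G_{v^*}$, because $S^-\subseteq Y^-$ when both are formed from the same runs. The node $v^*$ occurs in neither (3) nor (4), and $a_\sigma(v^*)=1$.

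Every block $F\ne F^*$ lies in a minor cluster strictly inside C. Thus $a_\sigma(v)-b(v)=4(\lambda_C(v)-\lambda_F(v))\ge4$ on F, while $a_\sigma=b$ on $F^*$. Adding (3), (4) and the possible term for $v^*$ proves (1). □

### 3.5 Finding a Fractional Solution

Let $\phi=\max_{v\in V'}f(\{v\})$, and ignore pairs $(V',c)$ with $\phi=0$. Lemma 2.4 gives $\phi\le \mathrm{OPT}$, and so $\phi/2\le f(P^*)\le n\phi$. By trying $O(\log n)$ values $\Gamma\ge\phi/2$, we may assume $\Gamma\le f(P^*)\le2\Gamma$. Every value tried satisfies $f(V')\le2n\Gamma$.

A *trial* at $x\in\mathcal P$ samples S and $\Lambda$ as in Lemma 3.5, samples z as in Lemma 3.6, and forms
$$h(y)=z\cdot y-\frac{\Gamma}{12n}\mathrm{cost}_x(y),\qquad\Sigma=\alpha f(S)-\frac{\Gamma\Lambda}{12\beta n}.$$
By Lemmas 3.4 to 3.6, $h(x^*)\ge\Gamma/2$ always holds, and $\mathbb E\Sigma\ge\mathbb Eh(x)-\Gamma/12$. The trial *succeeds* in either of two cases.

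- If $\Sigma\ge\Gamma/12$, then $f(S)\ge\frac{\Gamma}{12\alpha\beta}(1+\Lambda/n)$. Lemma 2.4 gives a feasible walk of reward at least $\Gamma/(12\alpha\beta)\ge\mathrm{OPT}/(48\alpha\beta)$.
- If $h(x)<\Gamma/2$, then the inequality $h(y)\ge\Gamma/2$ separates x from $x^*$.

Suppose $\mathbb Eh(x)\ge\Gamma/3$. Then $\mathbb E\Sigma\ge\Gamma/4$, and since $\Sigma\le2n\alpha\Gamma$, the first case has probability at least $1/(12n\alpha)$. Suppose instead $\mathbb Eh(x)<\Gamma/3$. Since $h(x)\ge-M\Gamma$, the second case has probability at least $1/(6M+3)$. So at any x, and for any guesses, a success takes $O(M+n\alpha)$ trials in expectation.

Consider the polytope obtained from $\mathcal P$ by adding every inequality $h(y)\ge\Gamma/2$ that a trial can produce. For the correct guesses it contains $x^*$. The encoding length of these inequalities is polynomial in M and the input size, independently of x. Given a separation oracle for such a polytope, the ellipsoid method finds a point in it, or reports that it is empty, with polynomially many queries [13].

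We answer a query outside $\mathcal P$ with a violated constraint of $\mathcal P$. At a query in $\mathcal P$, we repeat trials until one succeeds, and we stop if it gives a walk. If the method outputs a point, we run trials there too. No cut exists at that point, so these trials give a walk. Hence for the correct guesses we always obtain a walk of the stated reward.

Finally, return the best walk over all guesses, or a shortest s-t path if none was found. The guarantee can fail only if the hierarchy of Lemma 3.1 has $\omega(P^*)>\gamma n$. We have proved the following.

**Theorem 3.7** *For SOP in directed graphs, without time windows and with an N-local reward, there is a randomized algorithm that returns a feasible walk whose reward is $\Omega(\mathrm{OPT}/\log N)$ with probability at least 1/2. Its expected running time is $2^{\log^{O(1)}n}$ times a polynomial in the input size.*

## 4 Applications

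### 4.1 Group Steiner and Covering Steiner Problems

We are given a root, $k\ge2$ groups $U_1,\dots,U_k$ of size at most N, and integer requirements $1\le d_i\le|U_i|$. The covering Steiner problem asks for a shortest tree in an undirected graph that contains the root and at least $d_i$ nodes of each $U_i$. The group Steiner problem is the case where every $d_i$ is 1. The tour versions ask for a closed walk through the root in a directed graph.

We use the covering argument of [6, Section 4.3]. The reward $f(S)=\sum_i\min\{d_i,|S\cap U_i|\}$ is N-local, and so is $f(\cdot\mid X)$ for every X. Suppose a closed walk of length at most B meets all requirements. Apply Theorem 3.7, amplified by repetition, to the residual reward. Each round meets an $\Omega(1/\log N)$ fraction of the remaining requirement at length B. So $O(\log N\log\sum_id_i)$ rounds suffice.

Try $B=0$ and all powers of two up to twice the trivial bound of $n^2$ times the largest arc length. Keep the shortest solution completed within this number of rounds. For the tree problems, doubling an optimal tree gives the required closed walk, and we output a spanning tree of the union of our walks.

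**Theorem 4.1** *In randomized quasi-polynomial time, the group Steiner problem in general undirected graphs has an $O(\log N\log k)$ approximation, and the covering Steiner problem has an $O(\log N\log\sum_id_i)$ approximation. The same ratios hold for their tour versions in directed graphs.*

### 4.2 The Exponent of log N

Halperin and Krauthgamer [14] show, by a randomized quasi-polynomial time reduction from NP, that the group Steiner problem is hard to approximate within $\log^{2-\epsilon}$ of the input size, for every fixed $\epsilon>0$. Both N and k are at most the input size. The covering argument above therefore gives the following, in the same way as [6, Theorem 4.1].

**Theorem 4.2** *Fix $0<\epsilon<1$. Unless NP has bounded-error randomized quasi-polynomial time algorithms, no randomized quasi-polynomial time algorithm approximates SOP with N-local rewards within $O(\log^{1-\epsilon}N)$ for all N, even in undirected graphs.*

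## 5 Conclusions

The main question left open is whether the ratio $O(\log N)$ can be achieved in polynomial time. This is known for constant N [21] and for $N=n^{\Omega(1)}$ [3]. Our tree of guesses is far too large for the range in between. Our linear program is also much stronger than the natural relaxation of the group Steiner problem, so we obtain no bound on the integrality gap of that relaxation. Finally, Lemmas 3.2 and 3.5 reorder the visits, which is why the method does not extend to time windows. It would be interesting to know how the ratio with time windows depends jointly on N and n.
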